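# Weighted Nonlinear Regression with a Misspecified ARMA Fit and the Orders for which Weighting Cannot Hurt

Claude

*Autonomous unpublished manuscript*

*Abstract:* Least squares with dependent errors requires a weight matrix, which is commonly obtained by fitting an ARMA model to residuals. Motivated by the report of You et al. (2022) that an ARMA(1,1) fit works well even when it is wrong, we ask which orders $(p,q)$ can be trusted. We consider independent covariates and stationary ergodic errors with an arbitrary spectral density. Weighting never increases the asymptotic variance, at any local optimum of the Gaussian quasi-likelihood, if and only if $q\ge p-1$. The uncorrected standard errors are always asymptotically valid if and only if $q\ge p$. When $p-q\ge2$, the worst variance inflation has exact order $p-q$. In particular, AR($p$) prewhitening can lose a factor of order $p$. No fixed number of moving average terms prevents this, even when the fit is a global optimum.

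## 1. Introduction

Regression with temporally dependent errors is often carried out in two steps. A simple time series model is fitted to the residuals of an unweighted regression, and the regression is then repeated with the implied weights (Cochrane and Orcutt, 1949). The time series model is chosen for convenience and is rarely correct.

You et al. (2022) use this approach in a penalized nonlinear regression for head-neck position tracking. Their estimator combines a weight matrix with a centering that removes the unknown mean of the errors. In their simulations, weights from a wrong model usually improve on no weights. In their data analysis, they fit an ARMA(1,1) model and report that it works well even when the autocorrelation decays slowly. Their theory allows a wide class of weights, but it does not compare the weighted and unweighted estimators.

We ask whether the success of this recipe is guaranteed, and whether the order (1,1) matters. A weight chosen in advance carries no guarantee, since every nontrivial weight loses when the errors are white noise. A fitted weight, however, satisfies likelihood equations that tie it to the true error spectrum. For covariates that are independent over time, we determine what those equations imply. The following table describes the worst case over all error spectra and all local optima of the fit.

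| Fitted orders | Largest ratio of weighted to unweighted variance | Uncorrected standard errors |
|---|---|---|
| $q\ge p$ | $1$ | always valid |
| $q=p-1$ | $1$ | can be too small |
| $q\le p-2$ | greater than $1$, of order $p-q$ | can be too small |

Thus ARMA(1,1) has both guarantees, AR(1) has only the first, and AR(2) has neither.

Several studies have compared ordinary least squares with misspecified generalized least squares. Engle (1974) showed that a low-order autoregressive correction can reduce efficiency; see also Koreisha and Fang (2001). Closest to our question, Perron and González-Coya (2026) give conditions under which an incorrect AR(1) correction improves on ordinary least squares. The case $(p,q)=(1,0)$ of our efficiency result is a short calculation of that kind, and we do not claim it as new. Bryan, Zhou and Li (2024) characterize the fixed weights that improve on ordinary least squares for every design, through conditions on the unknown covariance. Young and Shah (2024) and Chaudhuri (2026) exhibit failures of conventionally fitted weights, and propose minimizing an estimated sandwich variance instead. We keep the conventional fit and identify the orders for which it needs no repair. To our knowledge, neither the classification nor the rate $p-q$ has appeared before.

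Our lower bounds connect this question with Steklov's problem on the growth of orthogonal polynomials. The construction in Lemma 4 adapts the solution of that problem by Aptekarev, Denisov and Tulyakov (2016).

Section 2 defines the estimator and states the results. Section 3 evaluates an example, Section 4 returns to the setting of You et al., and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2. Methods

### 2.1 Modified Weighted Least Squares with a Fitted Weight

Let
$$y_t=f(x_t;\theta_0)+\epsilon_t,\qquad t=1,\dots,n,$$
where $f$ is known and exactly the first $s$ entries of $\theta_0\in\mathbb R^m$ are non-zero. The mean $\mu$ of the errors is unknown, so a multiplicative model is covered after taking logarithms.

Call a real polynomial *stable* if it has no zero in $|z|\le1$. Let $\mathcal M_{p,q}$ be the set of pairs $(A,B)$ of stable polynomials with $\deg A\le p$, $\deg B\le q$ and $A(0)=B(0)=1$. The ARMA model with autoregressive polynomial $A$ and moving average polynomial $B$ gives the weight function
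$$w(z)=|A(z)/B(z)|^2=\sum_{k\in\mathbb Z}w_kz^k,\qquad |z|=1.$$

Let $\hat\gamma_k$ be the sample autocovariances, with divisor $n$, of the residuals from a pilot estimator $\tilde\theta$. Maximizing the Gaussian quasi-likelihood in Whittle's form amounts to minimizing
$$\hat L(A,B)=\sum_{|k|<n}w_k\hat\gamma_k .$$
Denote the fit by $(\hat A,\hat B)$ and its weight function by $\hat w$, and put $\hat\sigma^2=\hat L(\hat A,\hat B)$.

Let $\Sigma_n=I_n-n^{-1}\mathbf 1\mathbf 1^T$, $\Omega=(\hat w_{t-t'})_{t,t'\le n}$ and $\Sigma_w=\Sigma_n\Omega\Sigma_n$. The objective functions are
$$S_n(\theta)=\{y-f(x;\theta)\}^T\Sigma_w\{y-f(x;\theta)\},\qquad Q_n(\theta)=S_n(\theta)+n\sum_{i=1}^m\operatorname{pen}_{\tau_n}(|\theta_i|).$$
These belong to the class of You et al., which requires $\Sigma_w=W^T\Sigma_nW$ with $W\mathbf 1=\mathbf 1$: take $W=\Sigma_w^{1/2}+n^{-1}\mathbf 1\mathbf 1^T$. We use this Toeplitz version throughout, in place of their row-rescaled square root. The unweighted estimator is the case $p=q=0$.

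### 2.2 Notations and Assumptions

For a function on the unit circle, write $\int g=(2\pi)^{-1}\int_{-\pi}^{\pi}g(e^{i\omega})\,d\omega$ and $\|g\|^2=\int|g|^2$. The spectral density $\varphi$ of the errors is normalized so that their autocovariances are $\gamma_k=\int z^k\varphi$. The population version of $\hat L$ is $L(A,B)=\int w\varphi$. We compare three quantities,
$$V=\frac{\int w^2\varphi}{(\int w)^2},\qquad V_{\rm nom}=\frac{\int w\varphi}{\int w},\qquad V_0=\int\varphi .$$
Let $\dot f$ and $\ddot f$ denote the gradient and Hessian of $f$ in $\theta$, and let $\dot F(\theta)$ have rows $\dot f(x_t;\theta)^T$. The subscripts $1$ and $11$ select the first $s$ coordinates.

**Assumption 1.**

1. The $x_t$ are independent and identically distributed, and independent of the errors.
2. On a closed ball centered at $\theta_0$, $f(x;\cdot)$ is twice continuously differentiable and $\mathbb E\sup_\theta(\|\dot f(x_1;\theta)\|^2+\|\ddot f(x_1;\theta)\|^2)<\infty$.
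3. $\Gamma=\operatorname{var}\{\dot f(x_1;\theta_0)\}$ is positive definite.
4. The errors are strictly stationary and ergodic, with finite positive variance and a spectral density $\varphi$.

**Assumption 2.**

1. The pilot estimator is consistent.
2. With probability tending to one, $(\hat A,\hat B)$ is a stationary point of $\hat L$. It converges in probability to a pair $(A,B)\in\mathcal M_{p,q}$.
3. The penalty is SCAD (Fan and Li, 2001), with $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$.

Assumption 1-(1) is the substantive restriction, and we discuss it in Section 4. Assumption 1-(4) permits long memory and requires no mixing rate. Nothing requires the ARMA model to approximate $\varphi$.

**Remark 1.** For $q=0$ the fit is the Yule–Walker estimator, $L$ has a unique stationary point, and Assumption 2-(2) follows from the other conditions. For $q\ge1$, $L$ can have several local minimizers. The proof of Theorem 1 shows that each strict one is the limit of local minimizers of $\hat L$.

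### 2.3 Theoretical results

The first theorem gives the statistical meaning of the three quantities.

**Theorem 1.** *Under Assumptions 1 and 2, $(A,B)$ is a stationary point of $L$. With probability tending to one, $Q_n$ has a local minimizer $\hat\theta$ with $\hat\theta_i=0$ for all $i>s$, and*
$$\sqrt n(\hat\theta_1-\theta_{01})\xrightarrow{d}N(0,V\,\Gamma_{11}^{-1}),\qquad \hat\sigma^2\{n^{-1}\dot F_1(\hat\theta)^T\Sigma_w\dot F_1(\hat\theta)\}^{-1}\xrightarrow{p}V_{\rm nom}\Gamma_{11}^{-1}.$$
*Without the penalty, the same limits hold with $s$ replaced by $m$.*

Here $\Gamma_{11}^{-1}$ is the inverse of the block. The unweighted estimator has $V=V_0$, so weighting multiplies the asymptotic variance of every linear combination by $V/V_0$. The second limit concerns the covariance estimate that treats the ARMA model as true. This estimate is consistent exactly when $V=V_{\rm nom}$.

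**Theorem 2.** *Let $\varphi$ be any spectral density, let $(A,B)$ be any stationary point of $L$ in $\mathcal M_{p,q}$, and put $d=p-q$.*

*(i) If $d\le0$, then $V=V_{\rm nom}\le V_0$.*

*(ii) If $d=1$, then $V\le V_0$.*

*(iii) If $d\ge1$, then $V\le(d+1)V_{\rm nom}$ and $V\le\frac14(1+\sqrt{d+1})^2\,V_0$.*

*In (i) and (ii), $V=V_0$ only if $w\equiv1$.*

Part (i) has a simple explanation. When $q\ge p$, adding independent white noise to an ARMA($p,q$) process gives another ARMA($p,q$) process (Granger and Morris, 1976). The likelihood equation in that direction is $V=V_{\rm nom}$. For $q=p-1$ this direction is unavailable, and part (ii) needs a different argument.

The next theorem shows that both thresholds, and the order of the bounds in (iii), are sharp.

**Theorem 3.** *There is an absolute constant $c>0$ such that each of the following holds for some positive rational spectral density $\varphi$.*

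*(i) If $p>q$, then $L$ has a unique global minimizer in $\mathcal M_{p,q}$, and $V>V_{\rm nom}$ there.*

*(ii) If $p-q\ge2$, then $L$ has a strict local minimizer in $\mathcal M_{p,q}$ with*
$$V/V_0>\max\{1,\ c(p-q)\}.$$
*When $q=0$, it is the unique global minimizer.*

*(iii) For any $p$ and $q$, $L$ attains its minimum in $\mathcal M_{p,q}$, and every global minimizer has*
$$V/V_0\ge c\,\frac{p}{q+1}.$$

These spectral densities belong to Gaussian ARMA processes, so the failures involve neither heavy tails nor long memory. Theorems 2 and 3 together give the table in Section 1. They also show that, for fixed $q$, the worst loss of a globally optimal fit has exact order $p$.

## 3. Numerical Study

Seasonal errors show that the loss can be substantial at familiar orders. For $0<a<1$ and $0<r<1$, consider AR($p+1$) errors with autoregressive polynomial
$$1+(1-r)a(z+\dots+z^p)-rz^{p+1}.$$
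As $r\to1$, the errors become periodic with period $p+1$. The proof of Theorem 3-(ii) shows that their AR($p$) fit is $A=1+a(z+\dots+z^p)$, and that
$$\frac{V}{V_0}\to\frac{M_3}{M_2^2M_{-1}},\qquad \frac{V}{V_{\rm nom}}\to\frac{M_3}{M_2},\qquad\text{where } M_j=\frac{(1+pa)^j+p(1-a)^j}{p+1}.\tag{3.1}$$

**Table 1.** The limits (3.1) and the implied asymptotic coverage of an uncorrected 95% interval. The entries are evaluations of the formulas, without simulation.

| Period | Fitted model | $a$ | $V/V_0$ | $V/V_{\rm nom}$ | Coverage |
|---|---|---|---|---|---|
| 3 | AR(2) | 1/6 | 1.005 | 1.11 | 0.94 |
| 12 | AR(11) | 1/4 | 1.35 | 2.83 | 0.76 |
| 24 | AR(23) | 1/5 | 1.76 | 4.07 | 0.67 |
| 52 | AR(51) | 1/7 | 2.42 | 5.66 | 0.59 |

Each autoregression in Table 1 is only one lag too short. For the same errors and every $r<1$, Theorem 2 gives the much cruder ARMA(1,1) fit $V\le V_0$ and asymptotic coverage 0.95.

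## 4. Application to the ARMA(1,1) recipe

The simulation models of You et al. use a logistic function, or its logarithm, with independently drawn uniform and normal covariates. They satisfy Assumption 1. For these models, under Assumption 2, fitted ARMA(1,1) weights cannot increase the asymptotic variance and need no sandwich correction, whatever the error spectrum.

In head-neck tracking the gradient is serially correlated, so these exact guarantees do not apply. Some restriction on the design is unavoidable, as the results of Engle (1974) show. The comparison does remain stable at the level of the sandwich formula. Suppose that the gradient has a spectral density matrix $\Lambda$ with $\kappa^{-1}\Gamma\preceq\Lambda\preceq\kappa\Gamma$, where $\Gamma=\int\Lambda$. The sandwich covariance is $X^{-1}ZX^{-1}$, with $X=\int w\Lambda$ and $Z=\int w^2\varphi\Lambda$. Since
$$Z\preceq\kappa^2\,\frac{\int w^2\varphi}{\int w}\,X\qquad\text{and}\qquad X^{-1}\preceq\frac{\kappa}{\int w}\,\Gamma^{-1},$$
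it is at most $\kappa^3V\Gamma^{-1}$. Its unweighted counterpart is at least $\kappa^{-1}V_0\Gamma^{-1}$. For $q\ge p-1$, the ratio is therefore at most $\kappa^4$, uniformly over the error spectrum.

## 5. Conclusion

With independent covariates, the safety of fitted ARMA weights is governed by the difference $p-q$. Taking $q\ge p$ protects both efficiency and standard errors under arbitrary misspecification. Adding autoregressive lags alone makes the worst case grow linearly.

One gap remains if attention is restricted to global optima. The classification of valid standard errors is still complete, as is the efficiency classification for pure autoregressions. For $q\ge1$ and $p\ge q+2$, however, we have only placed the worst global loss between constant multiples of $p/(q+1)$ and $p-q$. In particular, we do not know whether a globally optimal ARMA(3,1) fit can lose to the unweighted estimator.

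## Supplementary Material

## S1. Proof of Theorems

### Proof of Theorem 1

Uniformly on compact subsets of $\mathcal M_{p,q}$, the function $w$ and its derivatives in the coefficients of $(A,B)$ extend analytically to an annulus around the circle. Their Fourier coefficients therefore decay geometrically. In particular, there are $\varrho<1$ and $\delta_n=o_p(1)$ such that, with probability tending to one, for all $k$,
$$w_k=O(\varrho^{|k|}),\qquad |\hat w_k-w_k|\le\delta_n\varrho^{|k|}.\tag{S1}$$
It follows that the operator norm of $\Sigma_w$ is $O_p(1)$.

*The fitted criterion.* By Assumptions 1-(2) and 2-(1), $n^{-1}\sum_t\{f(x_t;\tilde\theta)-f(x_t;\theta_0)\}^2=o_p(1)$. The ergodic theorem then gives $\hat\gamma_k\to\gamma_k$ in probability for each $k$. Since $|\hat\gamma_k|\le\hat\gamma_0$, both $\hat L$ and its gradient converge in probability, uniformly on compact sets, to $L$ and its gradient. Hence $(A,B)$ is stationary and $\hat\sigma^2\to\int w\varphi$. Minimizing $\hat L$ on a small closed ball around a strict local minimizer of $L$ proves the claim in Remark 1.

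*The score.* Put $\eta_t=\epsilon_t-\mu$ and $\xi_t=\dot f(x_t;\theta_0)-\mathbb E\dot f(x_t;\theta_0)$, and let $\Xi$ have rows $\xi_t^T$. Then
$$\dot F(\theta_0)^T\Sigma_w\epsilon=(\Xi-\mathbf 1\bar\xi^T)^T\Omega(\eta-\bar\eta\mathbf 1),$$
where $\bar\xi=O_p(n^{-1/2})$ and $\bar\eta=o_p(1)$. By (S1), the $t$th row sum of $\Omega$ is $\hat w(1)+O_p(\varrho^t+\varrho^{n-t})$, uniformly in $t$. Thus $\mathbf 1^T\Omega\eta=o_p(n)$, $\Xi^T\Omega\mathbf 1=O_p(\sqrt n)$ and $\mathbf 1^T\Omega\mathbf 1=O_p(n)$. The centering terms are consequently $o_p(\sqrt n)$.

Let $Z_{n,k}=n^{-1/2}\sum\xi_t\eta_{t+k}$, summed over those $t$ for which $t$ and $t+k$ lie in $\{1,\dots,n\}$. Independence gives $\mathbb E\|Z_{n,k}\|^2\le\gamma_0\operatorname{tr}\Gamma$. Using (S1),
$$n^{-1/2}\Xi^T\Omega\eta=\sum_k\hat w_kZ_{n,k}=\sum_kw_kZ_{n,k}+o_p(1)=n^{-1/2}\sum_{t=1}^n\xi_tu_t+o_p(1),$$
where $u_t=\sum_{k\in\mathbb Z}w_k\eta_{t+k}$ has variance $\int w^2\varphi$.

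The sequence $\xi_tu_t$ is stationary, ergodic and square integrable. It is a martingale difference for the filtration generated by all the errors and by $\{x_{t'}:t'\le t\}$. Such sequences satisfy the central limit theorem (Billingsley, 1961), so
$$n^{-1/2}\dot F(\theta_0)^T\Sigma_w\epsilon\xrightarrow{d}N\Big(0,\ \Gamma\int w^2\varphi\Big).\tag{S2}$$

*The Hessian.* With $f_{ij}$ the vector of second derivatives at the $n$ design points,
$$\tfrac1{2n}\nabla^2S_n(\theta)=\tfrac1n\dot F(\theta)^T\Sigma_w\dot F(\theta)-\tfrac1n\big[f_{ij}(\theta)^T\Sigma_w\{y-f(x;\theta)\}\big]_{i,j}.$$
At $\theta_0$, the first term is the sum of the sample autocovariance matrices of $\xi_t$, weighted by $\hat w_k$. These matrices are bounded by the trace of the one at lag zero. They converge to $\Gamma$ at lag zero and to zero at every other lag. The first term thus tends to $\Gamma\int w$.

The second term at $\theta_0$ is $O_p(n^{-1/2})$, by the argument for the score with $\ddot f$ in place of $\dot f$. On any shrinking ball around $\theta_0$, both terms change by $o_p(1)$ uniformly. This follows from the Cauchy–Schwarz inequality, the bound on $\Sigma_w$, and dominated convergence under Assumption 1-(2).

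*The estimator.* Minimize $S_n$ near $\theta_0$ with the last $m-s$ coordinates fixed at zero. The Hessian limit and (S2) give, with probability tending to one, an interior minimizer $\hat\theta$ satisfying
$$\sqrt n(\hat\theta_1-\theta_{01})=\Big(\Gamma_{11}\int w\Big)^{-1}n^{-1/2}\dot F_1(\theta_0)^T\Sigma_w\epsilon+o_p(1).$$
Both stated limits follow, and the same argument applies to the unrestricted minimizer.

We finish as in Fan and Li (2001). With probability tending to one, $S_n$ is convex near $\hat\theta$ and the penalty is locally constant in the first $s$ coordinates. In each remaining coordinate, the penalty term is locally $n\tau_n|\theta_i|$, whereas $\partial_iS_n(\hat\theta)=O_p(\sqrt n)=o_p(n\tau_n)$. Hence $\hat\theta$ is a local minimizer of $Q_n$. ∎

### Proof of Theorem 2

From here on, all polynomials and rational functions have real coefficients. Their integrals against an even density are therefore real. For $\deg D\le k$, write $D^{[k]}(z)=z^kD(1/z)$, which equals $z^k\bar D$ on the circle. Put $\sigma^2=\int w\varphi$ and $\nu=w\varphi/\sigma^2$. Then $\int\nu=1$ and
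$$V=\sigma^2\frac{\int\nu w}{(\int w)^2},\qquad V_{\rm nom}=\frac{\sigma^2}{\int w},\qquad V_0=\sigma^2\int\frac{\nu}{w}.\tag{S3}$$

**Lemma 1.** *The pair $(A,B)$ is stationary in $\mathcal M_{p,q}$ if and only if $\int\nu g=g(0)$ for every $g=D/A+E/B$ with $\deg D\le p$ and $\deg E\le q$. In that case, for all such $D$ and $E$,*
$$\int\nu|D/A|^2=\|D/A\|^2,\qquad \int\nu|E/B|^2=\|E/B\|^2.$$

*Proof.* The derivatives of $L$ in the coefficients of $z^j$ in $A$ and $B$ are $2\sigma^2\int\nu z^j/A$ and $-2\sigma^2\int\nu z^j/B$. The functions $z^j/A$ for $1\le j\le p$ and $z^j/B$ for $1\le j\le q$ span the functions $g-g(0)$. This proves the first claim.

The linear map $E\mapsto\operatorname{Re}(E\bar B)$ sends polynomials of degree at most $q$ to cosine polynomials of degree at most $q$. If $\operatorname{Re}(E\bar B)=0$, the analytic function $E/B$ is an imaginary constant that is real at the origin, so $E=0$. By dimension, the map is onto. Thus $|E/B|^2=\operatorname{Re}(E_1/B)$ for some $E_1$ of degree at most $q$. The integral of this function is $E_1(0)$, with or without the factor $\nu$. The argument for $A$ is identical. ∎

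*Proof of (i).* Since $\deg A\le q$, Lemma 1 gives $\int\nu w=\int w$. By (S3), $V=V_{\rm nom}$ and
$$V_0/V=\int\nu w\int\nu/w\ \ge\ 1,$$
by the Cauchy–Schwarz inequality. Equality forces $w$ to be constant on a set of positive measure, hence everywhere. As $\int\log w=0$, this means $w\equiv1$.

*Proof of (iii).* Divide $A$ by the monic polynomial $zB^{[q]}$:
$$A=E+zB^{[q]}D,\qquad \deg E\le q,\quad\deg D\le d-1.$$
Then $A/B=h_1+h_2$, where $h_1=E/B$ and $h_2=zDB^{[q]}/B$. On the circle, $|h_2|=|D|$ and $h_2\bar h_1=zDE^{[q]}/B$. The last function has integral zero. Since $h_1(0)=1$,
$$\int w=\|h_1\|^2+\|D\|^2,\qquad\|h_1\|\ge1.\tag{S4}$$
Lemma 1 gives $\int\nu|h_1|^2=\|h_1\|^2$. Also $|D|^2\le d\|D\|^2$ pointwise, because $D$ has $d$ coefficients. The triangle inequality yields
$$\int\nu w\le(\|h_1\|+\sqrt d\,\|D\|)^2\le(d+1)\int w,$$
which is the first bound.

Since $\deg B\le p$, Lemma 1 also gives
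$$V_0=\sigma^2\|B/A\|^2\ge\sigma^2.\tag{S5}$$
With $t=\|D\|/\|h_1\|$, we conclude that
$$\sqrt{V/V_0}\le\frac{1+\sqrt d\,t}{1+t^2}\le\frac{1+\sqrt{d+1}}2.$$

*Proof of (ii).* By Lemma 1, cancelling a common factor of degree $k$ leaves a stationary point in $\mathcal M_{p-k,q-k}$ with the same $w$. We may therefore assume that $A$ and $B$ are coprime. Let $a$ be the coefficient of $z^p$ in $A$. If $a=0$, the proof of (i) applies, so assume $a\ne0$.

In the division above, $D=a$ and $A^{[p]}=zE^{[q]}+aB$. Define
$$g=\frac{A^{[p]}E}{AB},\qquad\beta=\frac{zA^{[p]}B^{[q]}}{AB}.$$
Then $|\beta|=1$ on the circle and $A^{[p]}/B=g+a\beta$. Consequently,
$$h_2\bar h_1=a\,(A^{[p]}/B-a)=a(g-a)+a^2\beta.$$
The numerator of $g$ has degree at most $p+q$. Since $A$ and $B$ are coprime and $\deg A=p$, it can be written as $D_1B+E_1A$ with $\deg D_1<p$ and $\deg E_1\le q$. Lemma 1 gives $\int\nu g=g(0)=a$. Hence
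$$\int\nu w=\int w+2a^2\int\nu\beta\le\int w+2a^2.$$

Next, $B/A$ is orthogonal to the unit vector $A^{[p]}/A$, because their inner product is $\int zB^{[q]}/A=0$. Their integrals are $1$ and $a$. Bessel's inequality for the constant function $1$ gives $\|B/A\|^{-2}\le1-a^2$.

Finally, $\int w\ge1+a^2$ by (S4), and $(I+2a^2)/I^2$ decreases in $I>0$. Combining these facts with (S3) and (S5),
$$\frac V{V_0}\le\frac{(1+3a^2)(1-a^2)}{(1+a^2)^2}=1-\frac{4a^4}{(1+a^2)^2}<1.\qquad∎$$

### Proof of Theorem 3

We first construct spectral densities with a prescribed fit, using the classical Schur parametrization (see Simon, 2005). For $|\chi|<1$, put
$$P(\chi)=\frac{1-|\chi|^2}{|1-\chi|^2}=1+\sum_{j\ge1}(\chi^j+\bar\chi^j).$$
Below, $\psi$ always denotes a rational function with $|\psi|<1$ on the closed unit disc. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

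**Lemma 2.** *Let $U$ be stable with $\deg U\le k$, and let $\chi=z\psi U^{[k]}/U$. Then $\int P(\chi)D/U=D(0)/U(0)$ whenever $\deg D\le k$.*

*Proof.* For $j\ge1$, the function $\chi^jD/U$ is analytic on the closed disc and vanishes at zero. The conjugate of $\bar\chi^jD/U$ is $\chi^{j-1}z\psi D^{[k]}/U$, which has the same properties. Only the constant term of $P(\chi)$ contributes. ∎

For $(A,1)\in\mathcal M_{d,0}$, define the positive rational spectral density
$$\varphi_{A,\psi}=\frac{P(z\psi A^{[d]}/A)}{|A|^2}=\frac{1-|\psi|^2}{|A-z\psi A^{[d]}|^2}.$$
Lemma 2 gives
$$\int\bar A\varphi_{A,\psi}=1,\qquad\int z^l\bar A\varphi_{A,\psi}=0\quad(1\le l\le d).\tag{S6}$$
These are the Yule–Walker equations. Thus $A$ is the AR($d$) fit and $\sigma^2=1$. By (S5), $V_0=\|1/A\|^2$.

The next lemma transfers such an example to any number of moving average terms.

**Lemma 3.** *Fix $(A_0,1)\in\mathcal M_{d,0}$, $\psi$ and $q\ge1$. There are positive rational spectral densities, with strict local minimizers in $\mathcal M_{d+q,q}$, whose values of $V$ and $V_0$ converge to those of the AR($d$) fit to $\varphi_{A_0,\psi}$.*

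*Proof.* Put $p=d+q$. For $t<1$ close to one, let
$$A=A_0(1+t^2z)^q,\qquad B=(1+tz)^q,\qquad U=AB^2.$$
Then $A$ and $B$ are coprime, since $A_0(-1)\neq0$. Set $\nu=P(z\psi U^{[p+2q]}/U)$ and $\varphi=\nu/w$.

Any nearby pair has the form $(A(1+u),B(1+v))$, where $u=zD/A$ and $v=zE/B$ with $\deg D<p$ and $\deg E<q$. By Lemma 2, each of $u$, $v$, $uv$ and $v^2$ has integral zero against $\nu$. Since
$$\frac{1+u}{1+v}=1+(u-v)-v(u-v)+O\{(\|D\|+\|E\|)^3\},$$
the criterion at the nearby pair is
$$1+\int\nu|u-v|^2+O\{(\|D\|+\|E\|)^3\}.\tag{S7}$$
The quadratic term vanishes only if $DB=EA$. Then $B$ divides $E$, which forces $E=D=0$. Hence $(A,B)$ is a strict local minimizer.

As $t\to1$, we have $w\to|A_0|^2$ and $U^{[p+2q]}/U\to A_0^{[d]}/A_0$ at every point of the circle except $-1$. The functions $w$, $1/w$ and $\nu$ stay bounded, because $1/2\le|1+t^2z|/|1+tz|\le2$ and $\max|\psi|<1$. Dominated convergence completes the proof. ∎

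The growth rate in the next lemma is due to Aptekarev, Denisov and Tulyakov (2016), and we follow their choice of polynomial and their decoupling method. We give a direct proof because we also need an even density and a vanishing coefficient of $z^d$.

**Lemma 4.** *For every $d\ge3$, there are $(A,1)\in\mathcal M_{d,0}$ with $\deg A\le d-1$, a function $\psi$, and an arc $J$ of length $c/d$, such that*
$$\varphi_{A,\psi}\ge c,\qquad\int\varphi_{A,\psi}\le C,\qquad|A|^2\ge cd\ \text{ on }J.$$

*Proof.* Let $\ell=\lfloor(d-1)/2\rfloor$. For $z=e^{i\omega}$ with $|\omega|\le\pi$, put $N=\min(\ell,\pi/|\omega|)\ge1$. Define
$$K_j=1+2\sum_{i=1}^{j-1}\Big(1-\frac ij\Big)z^i,\qquad K=K_\ell+\sum_{j=1}^\ell j^{-4/3}K_j,\qquad H=\frac1\ell+\sum_{j=1}^\ell j^{-7/3}(1-z^j),$$
and let $T=\operatorname{Re}K$ on the circle.

The function $\operatorname{Re}K_j$ is the Fejér kernel. It is non-negative, has integral one, equals $j$ at $z=1$, and is at least $4j/\pi^2$ when $j\le N$. Also $|K_j|\le j$, and summation by parts gives $|K_j|\le C/|\omega|$. Therefore
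$$T\ge\max(1,cN^{2/3}),\qquad\int T\le C,\qquad T(1)\ge\ell,\qquad|K|\le CN.\tag{S8}$$
We have $|1-z^j|\le j|\omega|$ for all $j$, and $1-\cos j\omega\ge2j^2\omega^2/\pi^2$ for $j\le N$. Hence
$$|H|\le C/N,\qquad\operatorname{Re}H\ge\ell^{-1}+c\,\omega^2N^{2/3}\ge cN^{-4/3}.\tag{S9}$$

*The polynomial.* By the Fejér–Riesz theorem, $T=|Y|^2$ for a stable $Y$ with $\deg Y\le\ell-1$ and $Y(0)>0$. The function $\beta=Y^{[d-1]}/Y$ is analytic on the disc, has modulus one on the circle, and vanishes at zero to order greater than $\ell$. Set
$$G=Y(1+H)+Y^{[d-1]}=Y(1+H+\beta).$$
This polynomial has degree at most $d-1$. It is stable, because $\operatorname{Re}(1+H+\beta)\ge1/\ell$ on the closed disc. Since $Y(0)^2=\exp\int\log T$, (S8) gives $1\le G(0)\le C$. Take $A=G/G(0)$.

By (S8), $\max|G|\le C\sqrt\ell$ and $|G(1)|\ge2\sqrt\ell$. Bernstein's inequality, $\max|G'|\le d\max|G|$, shows that $|G|\ge\sqrt\ell$ on an arc of length $c/d$ around $z=1$. As $\ell\ge d/4$, this proves the third claim.

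*The total mass.* Put $\chi=-\beta/(1+H)$. Since $T^2\operatorname{Re}H\ge c$ by (S8) and (S9),
$$\frac1{|G|^2}=\frac{P(\chi)}{T(|1+H|^2-1)}\le\frac{P(\chi)}{2T\operatorname{Re}H}\le C\,TP(\chi).$$
The order of vanishing of $\chi$ at zero exceeds the degree of $T$, so $\int TP(\chi)=\int T\le C$. Thus $\int\varphi_{A,\psi}=\|1/A\|^2\le C$ for every $\psi$.

*The lower bound.* Choose $\psi=(K-1)/(K+1)$, which is admissible because $\operatorname{Re}K\ge1$ on the closed disc. Then
$$\varphi_{A,\psi}=\frac{4G(0)^2\,T}{|(G+zG^{[d]})+K(G-zG^{[d]})|^2}.$$
On the circle, $|G+zG^{[d]}|\le C\sqrt T$ and
$$G-zG^{[d]}=Y\{(1-z^2)(1+\beta)+H-z^2\beta\bar H\}.$$
By (S9), the latter has modulus at most $C\sqrt T/N$. Since $|K|\le CN$, the denominator is at most $CT$. Hence $\varphi_{A,\psi}\ge c$. ∎

*Proof of (i).* Let $A=1+z^p/2$. For $0\le r<1$, put $\nu_r=P(rz^pA^{[p]}/A)$ and $\varphi_r=\nu_r/|A|^2$, and call the criterion $L_r$. Apply Lemma 2 with $U=A$, $k=p+q$ and $\psi=rz^{p-q-1}$. Together with Lemma 1, it shows that $(A,1)$ is stationary in $\mathcal M_{p,q}$, with $L_r(A,1)=1$.

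Here $w=5/4+(z^p+z^{-p})/2$ and $\int\nu_rz^p=r/2$. Thus $V/V_{\rm nom}=1+2r/5$. It remains to prove that $(A,1)$ is the unique global minimizer for small $r>0$.

At $r=0$, expansion (S7) holds with $\nu=1$ and $B=1$. Its quadratic term vanishes only if $D=EA$, which forces $D=E=0$ because $\deg A=p$. By continuity of the Hessian, $L_r$ is strictly convex on a fixed ball around $(A,1)$ for all small $r$.

Suppose that $L_r(A_r,B_r)\le1$ along a sequence $r\to0$. Then $\|A_r/(B_rA)\|^2\le1/\min\nu_r\to1$. This analytic function equals one at zero, so it converges to one in $L^2$. Pairs in $\mathcal M_{p,q}$ have bounded coefficients, and hence $A_r-B_rA\to0$. Every limit point $(A',B')$ satisfies $A'=B'A$, and comparing degrees gives $(A',B')=(A,1)$. Thus $(A_r,B_r)$ eventually lies in the ball, where strict convexity forces it to equal $(A,1)$.

*Proof of (ii).* Put $d=p-q$. By Lemma 3, it suffices to find AR($d$) examples of the form $\varphi_{A,\psi}$.

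For $d\ge3$, take the example of Lemma 4. From $\int w\varphi=1$ and $\varphi\ge c$, we get $\int w\le C$. Also $V_0\le C$ and $\int w^2\varphi\ge c\int_J|A|^4\ge cd$. Hence $V/V_0\ge cd$.

To exceed one for every $d\ge2$, take $A=1+a(z+\dots+z^d)$ with $0<a<1$, and $\psi\equiv r\in(0,1)$. The polynomial $(1-z)A=1-(1-a)z-az^{d+1}$ vanishes in the closed disc only at $z=1$, and $A(1)\neq0$. So $A$ is stable.

Since $A-zA^{[d]}=1-z^{d+1}$, the density $\varphi_{A,r}$ tends to zero as $r\to1$, uniformly away from the $(d+1)$th roots of unity. Its total mass does not depend on $r$. Every weak limit is therefore supported on those roots. By (S6) and discrete Fourier inversion, its mass at a root $\zeta$ is $1/\{(d+1)A(\zeta)\}$. Here $A(1)=1+da$, and $A(\zeta)=1-a$ at the other roots.

With $M_j$ as in (3.1) and $p$ replaced by $d$, it follows that $\int w^2\varphi\to M_3$, $\int w=M_2$ and $V_0=M_{-1}$. This proves (3.1). Moreover,
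$$M_2=1+da^2,\qquad M_3=1+3da^2+d(d-1)a^3,\qquad M_{-1}=1+da^2-d(d-1)a^3+O(a^4)$$
as $a\to0$ with $d$ fixed. Thus
$$\frac{M_3}{M_2^2M_{-1}}=1+2d(d-1)a^3+O(a^4),$$
which exceeds one for small $a>0$. Take $r$ close to one, use the better of the two examples, and decrease $c$ if necessary.

*Proof of (iii).* We first note that $L$ attains its minimum whenever $\varphi$ is continuous and positive. A minimizing sequence has a subsequence whose coefficients converge, and the limit polynomials have no zeros in the open disc. By Fatou's lemma, their ratio $A/B$ has criterion at most $\inf L$. It is therefore square integrable, so $B$ is stable after common factors are cancelled. Now replace $A$ by the order-$p$ Yule–Walker polynomial of $\varphi/|B|^2$. This polynomial is stable, and the replacement does not increase $L$.

Let $k=k_0(q+1)$, where $k_0\ge2$ is an absolute integer chosen below. If $p<2k$, take white noise. Every global minimizer then has $w\equiv1$, so $V/V_0=1\ge p/(2k)$.

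Otherwise, put $d=\lfloor p/k\rfloor+1\ge3$, so that $k(d-1)\le p<kd$. Let $A_0$ and $\varphi_0$ be the polynomial and density of Lemma 4, and set
$$\varphi(z)=\varphi_0(z^k),\qquad A_*(z)=A_0(z^k).$$
Then $(A_*,1)\in\mathcal M_{p,q}$ and $L(A_*,1)=1$. Let $(A,B)$ be a global minimizer, and write $g=A/B-A_*=\sum_{t\ge1}g_tz^t$. We show that $g$ is small. Subscripts on norms and inner products indicate the weight.

Put $e_l=\int z^l\bar A_0\varphi_0$. By (S6), $e_0=1$ and $e_1=\dots=e_d=0$. Define the absolutely convergent sums
$$\alpha_j=\sum_{l>d}e_l\,g_{kl+j},\qquad|j|<k.$$
Then $\langle g,A_*\rangle_\varphi=\alpha_0$, and $L(A,B)\le1$ gives
$$\|g\|_\varphi^2\le2|\alpha_0|.\tag{S10}$$

Every index $kl+j$ in these sums exceeds $p$. At such indices, $g_t$ is a Taylor coefficient of $A/B$. These coefficients obey the linear recurrence of order $q$ defined by $B$, and hence so does $(\alpha_j)_{|j|<k}$. We claim that
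$$\alpha_0^2\le\frac qk\sum_{|j|<k}\alpha_j^2.\tag{S11}$$
This is a discrete form of a known inequality for exponential sums (compare Borwein and Erdélyi, 2000). To prove it, note that the solutions of the recurrence of length $k$ form a $q$-dimensional subspace of $\mathbb R^k$. The orthogonal projection onto it has trace $q$, so some diagonal entry, say the $i$th, is at most $q/k$. Every solution $v$ therefore satisfies $v_i^2\le(q/k)\sum_jv_j^2$. Applying this to the segment with $\alpha_0$ in position $i$ proves (S11).

For $0\le j<k$, put $g^{(j)}=\sum_{l\ge0}g_{kl+j}z^l$, with $g_0=0$. Different residue classes are orthogonal under $\varphi$, so $\|g\|_\varphi^2=\sum_j\|g^{(j)}\|_{\varphi_0}^2$. Also,
$$\alpha_j=\langle g^{(j)},A_0\rangle_{\varphi_0}-g_j\quad(0\le j<k),\qquad\alpha_{j-k}=\langle zg^{(j)},A_0\rangle_{\varphi_0}\quad(0<j<k).$$
We have $\|A_0\|_{\varphi_0}=1$, and $|g_j|\le\|g^{(j)}\|\le C\|g^{(j)}\|_{\varphi_0}$ because $\varphi_0\ge c$. Hence $\sum_{|j|<k}\alpha_j^2\le C\|g\|_\varphi^2$. Combining this with (S10) and (S11),
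$$\|g\|\le C\|g\|_\varphi\le Ck_0^{-1/2}.$$

The set $J_k=\{z:z^k\in J\}$ has length $c/d$, and $\int_{J_k}|A_*|^2\ge c$. For $k_0$ large enough, the triangle inequality gives $\int_{J_k}w\ge c$. The Cauchy–Schwarz inequality then gives $\int w^2\ge cd$, and so $\int w^2\varphi\ge cd$. Finally, $\int w\le CL(A,B)\le C$ and $V_0=\int\varphi_0\le C$. Therefore
$$V/V_0\ge cd\ge\frac{c\,p}{k_0(q+1)}.\qquad∎$$
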